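# Near-Optimal Data-Driven Verification of Rare Safety Violations via Barrier Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many noise realizations are needed to certify, with confidence $1-\beta$, that an unknown discrete-time stochastic system fails within $T$ steps with probability at most $\rho$. We assume that a Lipschitz bound and a possibly coarse bound on one-step transitions are known, and that each realization can be replayed from many states. We propose a sound scenario convex program in which the empirical barrier condition contains one additional worst-case scenario. We then prove that it is nearly optimal for each individual system. If any sound procedure certifies the system from $M$ realizations, then our program does so from $O\big((M+T)\log^2(1/\rho)\log(NT/\beta)\big)$ realizations, where $N$ is the number of sufficiently dense sampled states. In this comparison, the competitor faces a tightened problem: $\rho$ is reduced by a constant factor, the unsafe set and the transition bound are enlarged by a margin $\kappa>0$, and the Lipschitz bound is raised, if necessary, to order $1/\kappa$. For contractive dynamics and transition bounds, the term $T$ is replaced by a contraction time. For a fixed system that needs exactly $k$ faulty transitions to fail, with a margin, the optimal number of realizations is of order $\rho^{-1/k}$, up to a logarithm.

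## 1. Introduction

Safety-critical systems are often required to fail with probabilities as small as $10^{-9}$. Direct simulation needs about $T/\rho$ transitions to certify a risk $\rho$ over $T$ steps, which is prohibitive at such levels. When a model is available, barrier certificates avoid this cost by reducing safety to an inequality on one-step transitions (Kushner, 1967; Prajna et al., 2007; Jagtap et al., 2021). It is natural to ask how much of this advantage survives when the model is replaced by data.

A data-driven barrier method for unknown stochastic systems is proposed by Salamati et al. (2021) and extended by Salamati et al. (2024), building on the scenario bounds of Mohajerin Esfahani et al. (2015). It evaluates the system at $N$ states under $\hat N$ noise realizations. The expectation in the barrier condition is replaced by an empirical mean plus a constant margin obtained from Chebyshev's inequality. This margin is paid at every step, so for a fixed normalized variance bound, $\hat N$ grows like $(T/\rho)^2$.

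For known dynamics and an unknown noise distribution, scenario-based certificates are developed by Mathiesen et al. (2023) and Wu et al. (2026). Their multi-step guarantees need at least order $T/\rho$ samples. Wu et al. (2026) also observe that a pointwise Chebyshev bound does not automatically cover a certificate selected from the data, and their own expectation-based guarantee is limited to one step. Sample-based robust abstractions (Badings et al., 2023; Gracia et al., 2024) provide multi-step guarantees. To our knowledge, none of these methods has been shown to use nearly the least data possible for the system at hand.

Related questions have been studied in statistics. The role of nearby alternative distributions in limiting inference goes back to Bahadur and Savage (1956) and Donoho and Liu (1991). Huang et al. (2024) analyze how missing tail information affects rare-event estimates for i.i.d. sums. Ariu et al. (2025) obtain instance-optimal tests for finite Markov decision processes, asymptotically as the confidence tends to one.

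The main contribution of this work is a non-asymptotic answer for each continuous-space system that satisfies a known Lipschitz bound and a known transition bound. The governing quantity is the *fault margin*, the smallest probability of an additional noise event that makes the system unsafe.

- Every sound procedure needs a number of realizations of the order of the inverse fault margin (Theorem 6.2).
- One barrier program attains this number, for a tightened problem, up to logarithms of $1/\rho$, $N$ and $T$ and an additive term $T$ (Theorem 6.4). The additive term is necessary in general (Remark 6.7). Under contraction it is replaced by a contraction time (Theorem 6.9).
- If exactly $k$ faults are needed to fail, with a margin, then the optimal number is $\rho^{-1/k}$, up to a logarithm and system-dependent constants (Corollary 6.8).

A barrier condition is imposed separately at every state and time. It therefore guards against a different estimation error at each of them, and one might expect this to multiply the required data by $T$. Two arguments avoid this loss. Raising the certificate to a power slightly above one converts all sampling errors into a single rare worst-case transition (Lemma 3.2). These worst-case transitions can then be imitated by one time-invariant Lipschitz fault mechanism, which no procedure can rule out with few data (Lemma 6.6).

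The optimality claims concern the number of noise realizations. The number $N$ of states remains exponential in the dimension. For expanding dynamics without smoothing noise, $\log N$ can itself be proportional to $T$.

## 2. System Definition and Problem Statement

### 2.1 Notations and Preliminaries

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^n$. All distances and Lipschitz constants refer to this norm. For a closed set $A$, we put $A^\kappa:=\{x:\operatorname{dist}(x,A)\le\kappa\}$. We write $(s)_+:=\max\{s,0\}$. For a vector $b$ and a nonempty index set $I$, we put $b[I]:=\max_{i\in I}b_i$. Throughout, $T\ge1$ is an integer, $\rho\in(0,1/2]$, and $\beta\in(0,1/6]$.

### 2.2 System Definition

**Definition 2.1.** A discrete-time stochastic system $\mathcal S$ consists of a probability space $(V_w,\mathbb P_w)$ and a measurable map $f:\mathbb R^n\times V_w\to\mathbb R^n$. It evolves as
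$$x(t+1)=f(x(t),w(t)),$$
where $w(0),w(1),\dots$ are independent with distribution $\mathbb P_w$.

Neither $f$ nor $\mathbb P_w$ is known. The prior information is as follows.

**Assumption 2.2.** For a known map $f_0$ with Lipschitz constant at most $L_0>0$, and a known $\Delta\ge0$,
$$f(x,w)\in\mathcal R(x):=\{y:\|y-f_0(x)\|\le\Delta\}\qquad\text{for all }x,w.$$

**Assumption 2.3.** For a known $L\ge L_0$, every map $f(\cdot,w)$ is $L$-Lipschitz.

A system satisfying both assumptions is called *admissible*.

**Remark 2.4.** The choice $f_0(x)=x$ expresses a bound on the step size. If $f$ takes values in a known cube, then Assumption 2.2 holds with a constant $f_0$. Unbounded noise can be handled if, from every state, $\mathcal R(x)$ is missed with probability at most $\rho_0$. Clipping $f$ coordinatewise to $\mathcal R(x)$ then preserves Assumption 2.3 and changes the probability of any $T$-step event by at most $T\rho_0$.

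### 2.3 Problem Statement

Let $X\subset\mathbb R^n$ be a closed cube of side $D$. The unsafe set $X_u$ is closed and contains $\mathbb R^n\setminus X$. The initial set $X_{in}$ is a nonempty compact subset of $X_s:=\mathbb R^n\setminus X_u$. The *risk* of $\mathcal S$ is
$$\theta(\mathcal S):=\sup_{x\in X_{in}}\mathbb P_w\big(x(t)\in X_u\text{ for some }t\le T\ \big|\ x(0)=x\big).$$

**Definition 2.5.** A *procedure with $M$ realizations* is a possibly randomized test that receives the maps $f(\cdot,\hat w_1),\dots,f(\cdot,\hat w_M)$, for independent $\hat w_j\sim\mathbb P_w$, and either accepts or declines. It is *sound* if it accepts each admissible system of risk greater than $\rho$ with probability at most $\beta$. We denote by $M^*(\mathcal S)$ the least $M$ for which some sound procedure accepts $\mathcal S$ with probability at least $1/2$. If there is none, $M^*(\mathcal S)=\infty$.

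This definition covers every adaptive experiment that consumes at most $M$ independent draws of the noise, including the simulation of trajectories. The procedure attaining $M^*(\mathcal S)$ may be designed for that particular system.

> **Problem 2.6.** Determine $M^*(\mathcal S)$, and construct one sound procedure, using finitely many transitions, that nearly attains it for every admissible $\mathcal S$.

## 3. Barrier Certificates

Let $\hat w_1,\dots,\hat w_{\hat N}$ be independent noise realizations. We use time-dependent certificates, with one worst-case scenario of weight $\eta>0$ in place of a constant margin.

**Definition 3.1.** Functions $B_0,\dots,B_T:\mathbb R^n\to[0,\infty)$ form an *empirical barrier certificate* if $B_t\ge1$ on $X_u$ for all $t$, and
$$B_t(x)\ge\frac1{\hat N}\sum_{j=1}^{\hat N}B_{t+1}(f(x,\hat w_j))+\eta\sup_{y\in\mathcal R(x)}B_{t+1}(y),\qquad x\in X_s,\ t<T.\tag{3.1}$$
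Its *level* is $\sup_{x\in X_{in}}B_0(x)$.

Assigning mass to the largest possible value is a classical device for bounding a mean (Anderson, 1969). The next lemma shows that mass of order $1/\hat N$ suffices if one also changes the power. Changes of power absorb model errors in the Rényi bounds of Atar et al. (2015). The logarithmic inequality in the proof is familiar from Cesa-Bianchi et al. (2007).

**Lemma 3.2.** Let $g,g_1,\dots,g_m$ be i.i.d. with values in $[0,G]$. Let $p\in(1,2]$, $\ell>0$, and $c_p:=2p/(p-1)$. Each of the following holds with probability at least $1-e^{-\ell}$:
$$(\mathbb Eg)^p\le\frac1m\sum_jg_j^p+\frac{c_p\ell}{m}G^p,\tag{3.2}$$
$$\Big(\frac1m\sum_jg_j\Big)^p\le\mathbb E[g^p]+\frac{c_p\ell}{m}G^p.\tag{3.3}$$

*Proof.* The case $G=0$ is trivial, so by scaling let $G=1$. Put $\gamma=p-1$, $\mu=\mathbb Eg$, $Y=g-\mu$, and $\sigma^2=\mathbb EY^2$. The second derivative of $s^p$ is at least $p\gamma$ on $(0,1]$. Hence
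$$g^p\ge\mu^p+p\mu^\gamma Y+\tfrac{p\gamma}2Y^2.\tag{3.4}$$
Let $u=-\gamma\mu^\gamma Y/2$. Then $\mathbb Eu=0$, $|u|\le1/2$, and $u^2\le\gamma^2Y^2/4$. By (3.4),
$$(\mu^p-g^p)/c_p\le u-u^2\le\ln(1+u).$$
Thus $\mathbb E\exp((\mu^p-g^p)/c_p)\le1$. Independence and Markov's inequality give (3.2).

Next, $e^s\le1+s+s^2$ for $|s|\le1$, so $\mathbb Ee^{\gamma Y/2}\le e^{\gamma^2\sigma^2/4}$. With probability at least $1-e^{-\ell}$, the empirical mean $\hat\mu$ therefore satisfies $\hat\mu-\mu\le\gamma\sigma^2/2+2\ell/(\gamma m)$. Since $s^p$ is increasing and $p$-Lipschitz on $[0,1]$,
$$\hat\mu^p\le\mu^p+\tfrac{p\gamma}2\sigma^2+c_p\ell/m.$$
Taking expectations in (3.4) bounds the first two terms by $\mathbb E[g^p]$. ∎

Our first theorem applies to certificates of any form, chosen after seeing the data. It needs no continuity and no variance bound, and its sample size does not depend on $n$.

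**Theorem 3.3.** Let Assumption 2.2 hold, and let $p\in(1,2]$. Suppose that
$$\hat N\ge T^2,\qquad \frac{2c_p}{\hat N}\ln\frac{4eT}{\beta\rho^p}\le\eta\le\frac1T.$$
If $\theta(\mathcal S)>\rho$, then outside an event of probability at most $\beta$ there is no empirical barrier certificate of level at most $\rho^p/4$.

*Proof.* Let $V_t(x)$ be the probability of visiting $X_u$ during $[t,T]$, given $x(t)=x$. Put $W_t=V_t^p$ and $\ell=\ln(4eT/(\beta\rho^p))$.

Let $G_t(x)$ be the essential supremum of $W_{t+1}(f(x,w))$ over $w$. It is Borel in $x$, being a limit of $L^q$ norms. Let $\nu_{t,x}$ be the law of $f(x,w)$ conditioned on the positive-probability event $W_{t+1}(f(x,w))\ge G_t(x)/2$. This is a Borel kernel concentrated on $\mathcal R(x)$.

For $A\subseteq\{1,\dots,\hat N\}$, put $Z_t(x,A)=1$ on $X_u$. On $X_s$, put $Z_T(x,A)=0$ and
$$Z_t(x,A)=\frac1{\hat N}\sum_{j\notin A}Z_{t+1}\big(f(x,\hat w_j),A\cup\{j\}\big)+\eta\int Z_{t+1}(y,A)\,\nu_{t,x}(dy).$$
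By backward induction, $Z_t(\cdot,A)$ depends only on the realizations outside $A$, and $Z_t(\cdot,A)\le B_t$ for every empirical barrier certificate.

Let $\alpha_t=\prod_{s=t}^{T-1}(1-s/\hat N)$, so that $\alpha_0\ge1-T^2/(2\hat N)\ge1/2$. Define
$$\Xi_t(x,A)=\big(\alpha_tW_t(x)-Z_t(x,A)\big)_+\in[0,1],\qquad \xi_t=\sup_{x,\ |A|\le t}\mathbb E\,\Xi_t(x,A).$$
The deficit $\Xi_t$ vanishes if $x\in X_u$ or $t=T$.

Fix $t<T$, $x\in X_s$, and $|A|\le t$. Apply (3.2) to $V_{t+1}(f(x,\hat w_j))$, $j\notin A$. Except with probability $e^{-\ell}$,
$$\Big(1-\frac t{\hat N}\Big)W_t(x)\le\frac1{\hat N}\sum_{j\notin A}W_{t+1}(f(x,\hat w_j))+\eta\int W_{t+1}\,d\nu_{t,x}.$$
On this event, multiplying by $\alpha_{t+1}$ and subtracting $Z_t(x,A)$ gives
$$\Xi_t(x,A)\le\frac1{\hat N}\sum_{j\notin A}\Xi_{t+1}\big(f(x,\hat w_j),A\cup\{j\}\big)+\eta\int\Xi_{t+1}(y,A)\,\nu_{t,x}(dy).$$
The function $\Xi_{t+1}(\cdot,A\cup\{j\})$ is independent of $\hat w_j$. Therefore $\xi_t\le e^{-\ell}+(1+\eta)\xi_{t+1}$, and $\xi_0\le eTe^{-\ell}=\beta\rho^p/4$.

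Choose $x_0\in X_{in}$ with $V_0(x_0)>\rho$. A certificate of level at most $\rho^p/4$ forces $\Xi_0(x_0,\emptyset)\ge\rho^p/4$. By Markov's inequality, this has probability at most $\beta$. ∎

## 4. Data-Driven Safety Problem

Condition (3.1) involves infinitely many states. We now enforce it using the data array of Salamati et al. (2021), namely the successors $f(\hat x_i,\hat w_j)$ for $i\le N$ and $j\le\hat N$.

The states $\hat x_1,\dots,\hat x_N\in X$ are fixed before the noise is drawn. We require them to be *$r$-dense*, meaning that every point of $X$ is within distance $r$ of one of them. A grid of $q=\lceil D/r\rceil^n$ points has this property. By a union bound, so do $\lceil q\ln(q/\beta)\rceil$ uniform samples, with probability at least $1-\beta$.

Let the index $0$ represent the unsafe set. Put
$$d_0(y):=\operatorname{dist}(y,X_u),\qquad d_i(y):=\|y-\hat x_i\|\ \ (i\ge1),\qquad\epsilon:=(L+1)r.$$
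For $i\ge1$, define the following subsets of $\{0,\dots,N\}$:
$$I_i(w):=\{i':d_{i'}(f(\hat x_i,w))\le\epsilon\},\qquad I_i:=\{i':d_{i'}(f_0(\hat x_i))\le\Delta+\epsilon\}.$$
They are nonempty, and $I_i(w)\subseteq I_i$. Let $I_{in}:=\{i\ge1:\operatorname{dist}(\hat x_i,X_{in})\le r\}$. Our scenario convex program, in the nonnegative vectors $b_t=(b_{t,0},\dots,b_{t,N})$, is
$$\textbf{SCP}:\ \begin{cases}\min&\mathcal K\\ \text{s.t.}&b_{0,i}\le\mathcal K\ \ (i\in I_{in}),\qquad b_{t,0}=h_t\ \ (0\le t\le T),\\ &b_{t,i}\ge\dfrac1{\hat N}\displaystyle\sum_{j=1}^{\hat N}b_{t+1}[I_i(\hat w_j)]+\eta\,b_{t+1}[I_i]\ \ (i\ge1,\ t<T).\end{cases}\tag{4.1}$$
Here $h_t=1$ for all $t$. Other values $h_t\in\{0,1\}$ are used only in Theorem 6.9.

The least feasible array $\hat b$ is obtained by setting $\hat b_{T,i}=0$ for $i\ge1$ and imposing equality backwards in time. The optimal value is $\mathcal K^*=\hat b_0[I_{in}]$. Extending $\hat b_t$ to $X_s$ by nearest neighbors, and by $1$ on $X_u$, gives an empirical barrier certificate.

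For the analysis, we introduce two deterministic arrays. They agree with $\hat b$ when $i=0$ or $t=T$, and otherwise satisfy
$$v_{t,i}=\mathbb E\,v_{t+1}[I_i(w)],\qquad\omega_{t,i}=\mathbb E\,\omega_{t+1}[I_i(w)]+2\eta\,\omega_{t+1}[I_i].$$
As in Azar et al. (2013), we apply concentration to deterministic value functions and transfer it by monotonicity.

**Lemma 4.1.** Let $\mathcal S$ be admissible, $h_t\in\{0,1\}$, $p\in(1,2]$, and
$$\eta\hat N\ge c_p\ln(NT/\beta).\tag{4.2}$$
Each of the following statements holds with probability at least $1-\beta$:

(a) $v_{t,i}^p\le\hat b_{t,i}$ for all $t,i$;

(b) $\hat b_{t,i}^p\le(1+\eta)^{T-t}\omega_{t,i}$ for all $t,i$.

*Proof.* Both inequalities are immediate if $i=0$ or $t=T$. There are $NT$ other pairs $(t,i)$. We use Lemma 3.2 with $\ell=\ln(NT/\beta)$ for each pair, take a union bound, and argue by backward induction.

For (a), use (3.2) with $g=v_{t+1}[I_i(w)]$ and $G=v_{t+1}[I_i]$. Together with the induction hypothesis, this gives
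$$v_{t,i}^p\le\frac1{\hat N}\sum_jv_{t+1}[I_i(\hat w_j)]^p+\eta\,v_{t+1}[I_i]^p\le\hat b_{t,i}.$$

For (b), use (3.3) with $g=\omega_{t+1}[I_i(w)]^{1/p}$ and $G=\omega_{t+1}[I_i]^{1/p}$. Let $\hat\mu$ be the empirical mean of $g$. The induction hypothesis gives $\hat b_{t,i}^p\le(1+\eta)^{T-t-1}(\hat\mu+\eta G)^p$. By Jensen's inequality and (3.3),
$$(\hat\mu+\eta G)^p\le(1+\eta)^{p-1}(\hat\mu^p+\eta G^p)\le(1+\eta)\big(\mathbb E[g^p]+2\eta G^p\big)=(1+\eta)\omega_{t,i}.\qquad∎$$

## 5. Safety Guarantee over Unknown Stochastic Systems

For the finite program, the restrictions $\hat N\ge T^2$ and $\eta\le1/T$ of Theorem 3.3 are not needed.

**Theorem 5.1.** Let $\mathcal S$ be admissible, let $p\in(1,2]$, and let (4.2) hold. Then, with confidence at least $1-\beta$,
$$\theta(\mathcal S)\le(\mathcal K^*)^{1/p}.$$

*Proof.* Put $V_t=h_t$ on $X_u$. On $X_s$, put $V_T=0$ and $V_t(x)=\mathbb EV_{t+1}(f(x,w))$. We claim that
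$$V_t(x)\le v_{t,i}\qquad\text{whenever }x\in X_s,\ i\ge1,\ d_i(x)\le r.\tag{5.1}$$
This holds for $t=T$. For $t<T$, the point $y=f(x,w)$ is within $Lr$ of $f(\hat x_i,w)$. If $y\in X_u$, then $0\in I_i(w)$. Otherwise some $\hat x_{i'}$ is within $r$ of $y$, and $i'\in I_i(w)$. In both cases $V_{t+1}(y)\le v_{t+1}[I_i(w)]$, by induction. Taking expectations proves (5.1).

For $h_t\equiv1$, we obtain $\theta(\mathcal S)\le v_0[I_{in}]$. Lemma 4.1(a) completes the proof. ∎

Algorithm 1 fixes the parameters. Since $c_p=12J+2\le14J$ for its choice of $p$, condition (4.2) holds and the algorithm is sound for every $\hat N$.

> **Algorithm 1.** Verification with one worst-case scenario
>
> **Require:** $\rho,\beta,T$, the bounds $f_0,\Delta,L$, an $r$-dense set of $N$ states, and $\hat N$.
> 1. Set $J=\lceil\log_2(1/\rho)\rceil$ and $\ell=\ln(NT/\beta)$.
> 2. Set $p=1+1/(6J)$ and $\eta=14J\ell/\hat N$.
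> 3. Collect $f(\hat x_i,\hat w_j)$ for $i\le N$ and $j\le\hat N$.
> 4. Compute $\mathcal K^*$ in (4.1) by backward recursion.
>
> **Ensure:** Accept if and only if $\mathcal K^*\le\rho^p$.

**Remark 5.2.** Lemma 4.1 only needs the successors of each individual state to be i.i.d. All guarantees for Algorithm 1 therefore remain valid when the noise cannot be replayed. In that case, however, the algorithm consumes $N\hat N$ independent realizations rather than $\hat N$.

## 6. Optimality of the Safety Guarantee

### 6.1 Fault Margin and Main Result

For two systems, let $(1-\zeta)\mathcal S+\zeta\mathcal S'$ be the system that, independently at each step, uses a map of $\mathcal S'$ with probability $\zeta$ and a map of $\mathcal S$ otherwise. This is contamination in the sense of Huber (1964), and it preserves admissibility.

**Definition 6.1.** The *fault margin* of $\mathcal S$ is
$$\zeta^*(\mathcal S):=\inf\big\{\zeta\in[0,1]:\theta\big((1-\zeta)\mathcal S+\zeta\mathcal S'\big)>\rho\text{ for some admissible }\mathcal S'\big\},$$
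with $\inf\emptyset:=1$.

The lower bound is the argument of Bahadur and Savage (1956) in our setting.

**Theorem 6.2.** Every admissible system satisfies
$$M^*(\mathcal S)\ge\Big(\frac1{\zeta^*(\mathcal S)}-1\Big)\ln\frac1{2\beta}.$$

*Proof.* Let a sound procedure with $M$ realizations accept $\mathcal S$ with probability at least $1/2$. Consider a mixture with $\zeta<1$ and risk greater than $\rho$. With probability $(1-\zeta)^M$, all its sampled maps come from $\mathcal S$. Soundness gives $(1-\zeta)^M/2\le\beta$. Hence $\ln(1/(2\beta))\le M\zeta/(1-\zeta)$, and we take the infimum over $\zeta$. If there is no such mixture, then $\zeta^*=1$ and the claim is trivial. ∎

For example, suppose that a constant map into $X_u$ is admissible. Then $\zeta^*\le2\rho/T$, so order $T/\rho$ realizations are necessary as $\rho\to0$. Any improvement on direct simulation must therefore use a transition bound or similar prior information.

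Fix $\kappa>0$. The *tightened problem* is obtained by replacing $\rho$, $X_u$, $\Delta$ and $L$ with
$$\rho/2,\qquad X_u^\kappa,\qquad\Delta+\kappa,\qquad L^+:=\max\{L,\ L_0(1+4n+4n\Delta/\kappa)\}.$$
Note that $L^+=L$ if the given Lipschitz bound is sufficiently conservative. We write $M^+(\mathcal S)$ and $\zeta^+(\mathcal S)$ for $M^*$ and $\zeta^*$ in the tightened problem.

Let $\Lambda\le L$ be a common Lipschitz constant of $f_0$ and all maps $f(\cdot,w)$ of the true system. Algorithm 1 does not use $\Lambda$. The following assumption specifies how dense the sampled states must be.

**Assumption 6.3.** At least one of the following holds.

(R1) $\epsilon\sum_{t=0}^T\Lambda^t\le\kappa$.

(R2) The map $x\mapsto\mathbb E\phi(f(x,w))$ is $H$-Lipschitz for every Borel $\phi:\mathbb R^n\to[0,1]$. Moreover, $L_0\le16T$ and $(T+1)\Gamma\epsilon\le\rho/32$, where $\Gamma:=2H+1/\kappa$.

Condition (R1) can be met for every admissible system, with $N$ independent of $\rho$. A finite $H$ exists, for instance, if the noise is additive and has a density of bounded variation.

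**Theorem 6.4.** Let $\mathcal S$ be admissible, and let Assumption 6.3 hold. Algorithm 1 accepts $\mathcal S$ with probability at least $1-\beta$ whenever
$$\hat N\ge112\,J^2\ell\,\Big(\frac1{\zeta^+(\mathcal S)}+8T\Big).\tag{6.1}$$
In particular, it does so whenever
$$\hat N\ge112\,J^2\ell\,\Big(\frac{M^+(\mathcal S)}{\ln(1/(2\beta))}+9T\Big).\tag{6.2}$$

Suppose the coarsest grid allowed by Assumption 6.3 is used. If $\Lambda\le1$, or if (R2) is used, then $1/r$ is polynomial in the problem parameters, and $\ell$ is $n$ times a logarithm. If only (R1) is available and $\Lambda>1$, then $\ell$ contains an additional term of order $nT\ln\Lambda$.

### 6.2 Proof of the Main Result

We compare both the SCP and the fault margin with one recursion. Put $U_s=1$ on $X_u^\kappa$. Outside this set, put $U_0=0$ and
$$U_{s+1}(x)=\frac1{1+2\eta}\Big(\mathbb E\,U_s(f(x,w))+2\eta\max_{y\in\mathcal R(x)}U_s(y)\Big).\tag{6.3}$$
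By induction, $U_s$ takes values in $[0,1]$ and is nondecreasing in $s$. It is also upper semicontinuous, by Fatou's lemma and compactness of the balls $\mathcal R(x)$, so the maxima are attained. On $X_u^\kappa$, relation (6.3) holds with $\ge$.

Put $\tilde\omega_t:=(1+2\eta)^{t-T}\omega_t$. For $i\ge1$ and $t<T$,
$$\tilde\omega_{t,i}=\frac1{1+2\eta}\Big(\mathbb E\,\tilde\omega_{t+1}[I_i(w)]+2\eta\,\tilde\omega_{t+1}[I_i]\Big).\tag{6.4}$$

**Lemma 6.5.** (a) Let $\delta_0\ge0$ and $\delta_{t+1}=\Lambda\delta_t+\epsilon$. Suppose that $\delta_t\le\kappa$ whenever $h_t=1$. Then $\tilde\omega_{t,i}\le U_{T-t}(x)$ whenever $d_i(x)\le\delta_t$.

(b) Let $H$ and $\Gamma$ be as in (R2), and let $4\eta L_0\le1$. Then, for all $t,i,x$,
$$\tilde\omega_{t,i}\le U_{T-t}(x)+\Gamma\big(d_i(x)+(T-t)\epsilon\big).$$

*Proof.* For $i=0$, both claims follow from $\tilde\omega_{t,0}\le h_t$, from $U_s=1$ on $X_u^\kappa$, and from $\Gamma\kappa\ge1$. For $i\ge1$ and $t=T$, they are trivial.

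We proceed by backward induction, with $i\ge1$ and $s=T-t-1$. If $i'\in I_i$, then moving from $f_0(x)$ by at most $\Delta$ towards $\hat x_{i'}$ (or towards $X_u$, if $i'=0$) gives a point
$$y\in\mathcal R(x)\quad\text{with}\quad d_{i'}(y)\le\epsilon+\|f_0(x)-f_0(\hat x_i)\|.\tag{6.5}$$

(a) Let $d_i(x)\le\delta_t$. Each $i'\in I_i(w)$ satisfies $d_{i'}(f(x,w))\le\delta_{t+1}$. Hence $\tilde\omega_{t+1}[I_i(w)]\le U_s(f(x,w))$. By (6.5), also $\tilde\omega_{t+1}[I_i]\le\max_{\mathcal R(x)}U_s$. Comparing (6.4) with (6.3) proves the claim.

(b) The induction hypothesis at the point $f(\hat x_i,w)$ gives
$$\mathbb E\,\tilde\omega_{t+1}[I_i(w)]\le\mathbb E\,U_s(f(\hat x_i,w))+\Gamma(s+1)\epsilon\le\mathbb E\,U_s(f(x,w))+Hd_i(x)+\Gamma(s+1)\epsilon.$$
By (6.5),
$$\tilde\omega_{t+1}[I_i]\le\max_{\mathcal R(x)}U_s+\Gamma L_0d_i(x)+\Gamma(s+1)\epsilon.$$
Insert these bounds into (6.4), and use $H+2\eta L_0\Gamma\le\Gamma$. ∎

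The maximizer in (6.3) depends on the remaining time and can be discontinuous in the state, so it does not define an admissible system. The next lemma removes both obstacles. Its proof uses diagonally shifted grids, as in Chan (1998).

**Lemma 6.6.** Let $J\ge1$ be an integer with $\zeta:=8J\eta\le1$. There is a system $\mathcal S'$, admissible for the tightened problem, with the following property. If $Q_s(x)$ is the probability that $(1-\zeta)\mathcal S+\zeta\mathcal S'$, started at $x$, visits $X_u^\kappa$ within $s$ steps, then
$$Q_s(x)\ge(1-\zeta)^sU_s(x)-2\eta s\,2^{-J}\qquad\text{for all }x\text{ and }s\le T.$$

*Proof.* Put $a=\kappa/L_0$. For $\sigma=0,\dots,2n-1$, tile $\mathbb R^n$ by closed cubes of side $a$ with vertices in $a\mathbb Z^n+\frac{\sigma a}{2n}(1,\dots,1)$.

*Step 1: $J$ targets per cube serve all times.* For a cube $C$, let $Y_C=\bigcup_{x\in C}\mathcal R(x)$, which is compact, and let $m_C(s)=\max_{Y_C}U_s$. For $l=1,\dots,J$, take the least $s<T$ with $m_C(s)\ge2^{-l}$, and let $y_{C,l}\in Y_C$ maximize $U_s$ for that $s$. If there is no such $s$, choose $y_{C,l}\in Y_C$ arbitrarily.

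Since $U_s$ is nondecreasing in $s$, we have $U_s(y_{C,l})\ge2^{-l}$ for every $s<T$ with $m_C(s)\ge2^{-l}$. If $m_C(s)\ge2^{-J}$, the least $l\ge1$ with $2^{-l}\le m_C(s)$ satisfies $2^{-l}\ge m_C(s)/2$. Thus, in all cases,
$$\sum_{l=1}^JU_s(y_{C,l})\ge\tfrac12\big(m_C(s)-2^{-J}\big),\qquad s<T.\tag{6.6}$$

*Step 2: Lipschitz maps.* Let $\partial_\sigma$ be the union of the cube boundaries in tiling $\sigma$, and put $\chi_\sigma(x)=\min\{1,\frac{4n}a\operatorname{dist}(x,\partial_\sigma)\}$. For $x$ in a cube $C$ of this tiling, define
$$F_{\sigma,l}(x)=(1-\chi_\sigma(x))f_0(x)+\chi_\sigma(x)\,y_{C,l}.$$
This map equals $f_0$ on $\partial_\sigma$, so it is well defined and continuous. On $C$, we have $\|y_{C,l}-f_0(x)\|\le\Delta+L_0a=\Delta+\kappa$. Hence $\|F_{\sigma,l}-f_0\|\le\Delta+\kappa$. Its Lipschitz constant on each cube, and therefore on $\mathbb R^n$, is at most $L_0+4n(\Delta+\kappa)/a\le L^+$.

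Let $\mathcal S'$ apply a map $F$ chosen uniformly among these $2nJ$ maps.

*Step 3: comparison.* Each coordinate of $x$ is at distance less than $a/(4n)$ from $a\mathbb Z+\sigma a/(2n)$ for at most one $\sigma$. Hence $\chi_\sigma(x)=1$ for at least $n$ tilings. For each of them, $F_{\sigma,l}(x)=y_{C,l}$ and $\mathcal R(x)\subseteq Y_C$. By (6.6),
$$\zeta\,\mathbb E\,U_s(F(x))\ge\frac{\zeta}{4J}\Big(\max_{\mathcal R(x)}U_s-2^{-J}\Big)=2\eta\Big(\max_{\mathcal R(x)}U_s-2^{-J}\Big).$$
The assertion is clear for $s=0$ and for $x\in X_u^\kappa$. For other $x$, induction gives
$$\begin{aligned}Q_{s+1}(x)&=(1-\zeta)\,\mathbb E\,Q_s(f(x,w))+\zeta\,\mathbb E\,Q_s(F(x))\\&\ge(1-\zeta)^s\Big((1-\zeta)\,\mathbb E\,U_s(f(x,w))+2\eta\max_{\mathcal R(x)}U_s\Big)-2\eta(s+1)2^{-J}\\&\ge(1-\zeta)^{s+1}U_{s+1}(x)-2\eta(s+1)2^{-J}.\qquad∎\end{aligned}$$

*Proof of Theorem 6.4.* Let $\zeta=8J\eta=112J^2\ell/\hat N$. By (6.1),
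$$\zeta<\zeta^+(\mathcal S),\qquad\zeta T\le1/8,\qquad\eta T\le1/64.$$
Since $2^{-J}\le\rho$, Lemma 6.6 gives
$$U_T(x)\le\tfrac87\big(Q_T(x)+\rho/32\big)\qquad\text{for all }x.\tag{6.7}$$
Because $\zeta<\zeta^+(\mathcal S)$, the mixture satisfies $Q_T\le\rho/2$ on $X_{in}$. Hence
$$U_T\le5\rho/8\quad\text{on }X_{in}.\tag{6.8}$$

For $i\in I_{in}$, choose $x\in X_{in}$ with $d_i(x)\le r\le\epsilon$. Under (R1), apply Lemma 6.5(a) with $\delta_0=\epsilon$. Under (R2), we have $4\eta L_0\le1$, and we apply Lemma 6.5(b). In either case,
$$\tilde\omega_{0,i}\le U_T(x)+\rho/32\le21\rho/32.$$
On the event of Lemma 4.1(b), it follows that
$$(\mathcal K^*)^p\le(1+\eta)^T(1+2\eta)^T\,\tfrac{21}{32}\rho\le e^{3/64}\,\tfrac{21}{32}\rho<\rho/\sqrt2\le\rho^{p^2}.\tag{6.9}$$
The last inequality uses $p^2-1\le1/(2J)$ and $\rho\ge2^{-J}$. Thus $\mathcal K^*\le\rho^p$, and the algorithm accepts.

Finally, Theorem 6.2 for the tightened problem gives $1/\zeta^+\le1+M^+/\ln(1/(2\beta))$. Hence (6.2) implies (6.1). ∎

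**Remark 6.7.** The term $T$ in (6.1) cannot be replaced by a smaller power of $T$, for any procedure. Take $n=1$, $f_0(x)=x$, $\Delta=L=L_0=\kappa=1$, $\rho=1/2$, $X_{in}=\{0\}$, and $X_s=\{|x|<24\sqrt T+1\}$. Let $f(x,w)=x+w$, where $w$ is a fair sign.

Consider any mixture in the tightened problem with $\zeta\le T^{-1/2}$. By Kolmogorov's inequality, the partial sums of the regular steps reach $12\sqrt T$ in absolute value with probability at most $1/144$. By Markov's inequality, the faulty steps have total length at least $12\sqrt T$ with probability at most $1/6$. Hence $1/\zeta^+\le\sqrt T$.

On the other hand, for large $T$, signs with mean $27/\sqrt T$ give risk at least $3/4$, by Chebyshev's inequality. Their relative entropy with respect to fair signs is $O(1/T)$. Pinsker's inequality then gives $M^*(\mathcal S)=\Omega(T)$.

### 6.3 Rare Violations and Long Horizons

A *fault* at time $t$ replaces the transition by $x(t+1)=f_0(x(t))+e$, where $\|e\|\le\Delta$. The number of faults needed for a violation determines the exponent of the sample complexity.

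**Corollary 6.8.** Fix an admissible $\mathcal S$, a horizon $T$, a confidence parameter $\beta$, and $k\in\{1,\dots,T\}$. Suppose that:

(i) for some $\kappa>0$, no trajectory from $X_{in}$ with fewer than $k$ faults visits $X_u^\kappa$ within $T$ steps, whatever the noise values;

(ii) for some initial state in $X_{in}$, some $k$ fault times, and some fault vectors $e_1,\dots,e_k$, the trajectory visits $X_u$ within $T$ steps with probability $q>0$.

Then, as $\rho\to0$, every sound procedure needs $\Omega(\rho^{-1/k})$ realizations to accept $\mathcal S$ with probability at least $1/2$. Algorithm 1 accepts with probability at least $1-\beta$ using $\hat N=O(\rho^{-1/k}\ln(1/\rho))$ realizations and a number of states independent of $\rho$.

*Proof.* Let $\mathcal S'$ choose uniformly among the maps $f_0+e_1,\dots,f_0+e_k$. The mixture has risk at least $q(\zeta/k)^k(1-\zeta)^T$. Thus $\zeta^*=O(\rho^{1/k})$, and Theorem 6.2 gives the lower bound.

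For the upper bound, choose states satisfying (R1). If at least $m$ faults are needed to reach $X_u^\kappa$ from $x$ within $s$ steps, then $U_s(x)\le\binom sm(2\eta)^m$. This follows from (6.3) by induction and Pascal's rule. By (i), $U_T\le(2\eta T)^k$ on $X_{in}$. Choose $\hat N$ so that $2\eta T\le\min\{1/32,(\rho/2)^{1/k}\}$. Then (6.8) holds, and (6.9) follows as before. ∎

Under contraction, the horizon enters the overhead only through a logarithm. Fix an integer $\tau\ge1$ with $2\tau\le T$, and put
$$\bar\rho=\frac{\rho\tau}{2T},\qquad J=\lceil\log_2(1/\bar\rho)\rceil,\qquad\ell=\ln\frac{4N\tau}\beta.$$
Choose $p$ and $\eta$ as in Step 2 of Algorithm 1. Solve (4.1) twice on the same data, with horizon $2\tau$. The first program is otherwise unchanged and has value $\mathcal K_1$. The second has $h_t=0$ for $t\le\tau$ and $h_t=1$ for $t>\tau$, uses all of $\{1,\dots,N\}$ as initial indices, and has value $\mathcal K_2$. The *windowed algorithm* accepts if $\mathcal K_1\le(\rho/2)^p$ and $\mathcal K_2\le\bar\rho^{\,p}$.

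**Theorem 6.9.** The windowed algorithm is sound for horizon $T$. Suppose in addition that the admissible system $\mathcal S$ has $\Lambda<1$ and
$$\Lambda^\tau D+\frac\epsilon{1-\Lambda}\le\kappa.\tag{6.10}$$
Define $\zeta^+$ and $M^+$ with the risk level $\rho/17$ in place of $\rho/2$. Then the algorithm accepts $\mathcal S$ with probability at least $1-\beta$ whenever $\hat N\ge112J^2\ell\,(1/\zeta^++16\tau)$. In particular, it does so whenever
$$\hat N\ge112\,J^2\ell\,\Big(\frac{M^+(\mathcal S)}{\ln(1/(2\beta))}+17\tau\Big).$$

*Proof.* Lemma 4.1 applies to each program with $\beta/2$ in place of $\beta$.

Let $t_u$ be the time of the first visit to $X_u$. For the second program, the function $V_0$ in (5.1) is $V_0(x)=\mathbb P_w(\tau<t_u\le2\tau\mid x(0)=x)$. Cover $(2\tau,T]$ by at most $T/\tau$ intervals $((m+1)\tau,(m+2)\tau]$ with $m\ge1$, and apply the Markov property at time $m\tau$. With confidence at least $1-\beta$, we obtain
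$$\theta(\mathcal S)\le\mathcal K_1^{1/p}+(T/\tau)\,\mathcal K_2^{1/p}.$$
This proves soundness.

For acceptance, take the mixture of Lemma 6.6 with horizon $2\tau$. Its parameters satisfy $\zeta<\zeta^+$, $2\tau\zeta\le1/8$, and $2\tau\eta\le1/64$. From $X_{in}$, it therefore visits $X_u^\kappa$ within $T$ steps with probability at most $\rho/17$. We work on the events of Lemma 4.1(b) for both programs.

We have $Q_{2\tau}\le\rho/4$ on $X_{in}$, and (6.10) implies (R1). Since $2^{-J}\le\rho/2$, the computation (6.7)–(6.9), with $(2\tau,\rho/2)$ in place of $(T,\rho)$, gives $\mathcal K_1\le(\rho/2)^p$.

Next, let $q=\inf_{x\in X}Q_{2\tau}(x)$. Outside $X$, we have $Q_{2\tau}=1$. The horizon contains $m=\lfloor T/(2\tau)\rfloor\ge T/(4\tau)$ consecutive windows of length $2\tau$, so the Markov property gives $(1-q)^m\ge1-\rho/17$. Hence $qm\le\rho/16$, and $q\le\bar\rho/2$. By (6.7) with $(2\tau,\bar\rho)$, we get $\inf_XU_{2\tau}\le5\bar\rho/8$.

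By (6.10), Lemma 6.5(a) applies to the second program with $\delta_0=D$. It yields $\tilde\omega_{0,i}\le\inf_XU_{2\tau}$ for every $i\ge1$. Now (6.9) with $(2\tau,\bar\rho)$ gives $\mathcal K_2\le\bar\rho^{\,p}$. The last assertion follows from Theorem 6.2. ∎

## 7. Case Study

Consider the room temperature model used by Salamati et al. (2021), with the heater valve held at $0.5$:
$$x(t+1)=0.951\,x(t)+1.095+w(t).$$
We let the noise have any distribution on $[-0.05,0.05]$. Take $X=[14,28]$, $X_s=(14,28)$, $X_{in}=[19,23]$, and $T=288$, which is one day. Outside $X$, the increment is extended by its boundary values.

The verifier knows only that $L=1$ and that the temperature changes by at most half a degree per step. Thus $f_0(x)=x$ and $\Delta=0.5$. The goal is $\rho=10^{-9}$ with $\beta=0.01$.

We use a grid of $N=1400$ states, so that $r=0.005$ and $\epsilon=0.01$. We choose
$$p=1.2,\qquad\eta=1.75\times10^{-3},\qquad\hat N=121{,}000.$$
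Then $\eta\hat N=211.75>12\ln(NT/\beta)$, so (4.2) holds. We bound $\mathcal K^*$ analytically, for every possible data set.

Let $z_i$ be the distance from $\hat x_i$ to $[18.4,23.6]$. This distance is zero for $i\in I_{in}$ and at least $4.4$ on $X_u$. Points within $\epsilon$ of $f(\hat x_i,w)$ have distance at most $0.951z_i$. Points within $\Delta+\epsilon$ of $\hat x_i$ have distance at most $z_i+0.51$.

Put $\phi(z)=e^{6.5z}-1$. Convexity and $\eta e^{6.5\cdot0.51}<0.049$ give, for $z\ge0$,
$$\phi(0.951z)+\eta\,\phi(z+0.51)\le\phi(z)+0.049.$$
Consequently, the array
$$b_{t,i}=(1+\eta)^{T-t}\,\frac{\phi(z_i)+0.049(T-t)}{\phi(4.4)},\qquad i\ge1,$$
is feasible for (4.1). It follows that
$$\mathcal K^*\le\frac{e^{0.504}\cdot14.112}{e^{28.6}-1}<10^{-11}<\rho^p.$$
By Theorem 5.1, the risk is at most $10^{-9}$ with confidence $0.99$.

This certificate uses about $1.2\times10^5$ noise realizations and $1.7\times10^8$ transitions. Reaching the same conclusion from failure-free simulations takes about $4.6\times10^9$ trajectories, or $1.3\times10^{12}$ transitions, for a single initial state.

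## 8. Conclusion

We studied how many noise realizations are needed to certify a small risk for an unknown stochastic system with known Lipschitz and transition bounds. The inverse fault margin gives a lower bound for every sound procedure. A barrier program with one worst-case scenario attains this bound, for the tightened problem, up to logarithms of $1/\rho$, $N$ and $T$ and an additive horizon term. Under contraction, that term reduces to a contraction time. Two questions remain open: which states should be sampled to minimize the total number of transitions, and whether the same guarantee holds for controller synthesis.
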